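# The best constant in an oracle inequality for conditional densities with a product dependence

Claude

*Autonomous unpublished manuscript*

**Abstract** A blockwise-shrinkage estimator of a conditional density is known to match its oracle with leading constant one, and to reduce the dimension when the response is independent of the predictor. This article studies the next simplest structure, a mixture of two densities whose weight depends on the predictor. On the quantile scales, the bivariate component of such a conditional density is a product of two univariate functions. The benchmark is an oracle that estimates each factor by blockwise shrinkage while knowing the other. For a random design, isotropic Sobolev smoothness at least one, and the MISE of the bivariate component, the best leading constant in an oracle inequality is shown to be $6\sqrt3-9=1.392\ldots$ No smaller constant is possible even if both marginal distributions are known. A rank-based estimator attains this constant without knowing them, with a remainder of order $1/n$ up to logarithms. The same estimator is sharp minimax over these classes, and the minimax constant, which is found explicitly, exceeds Pinsker's.

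**Keywords** Dimension reduction · Lower bound · MISE · Ranks · Spiked random matrix

## 1 Introduction

Let $(Y_l,X_l)$, $l=1,\dots,n$, be independent copies of a pair $(Y,X)$ with a joint density. Write $f(y)$ and $p(x)$ for the marginal densities of the response and the predictor, and $F_Y$, $F_X$ for their distribution functions. The conditional density (c.d.) of $Y$ given $X$ can be written as

$$f(y|x)=f(y)\,[1+\psi(F_Y(y),F_X(x))],\tag{1}$$

where $1+\psi$ is the density of $(F_Y(Y),F_X(X))$ on $[0,1]^2$. We estimate the bivariate component $\psi$ under the Mean Integrated Squared Error (MISE)

$$R(\check\psi,\psi):=E\int_{[0,1]^2}(\check\psi-\psi)^2 .$$

If the marginals are known, this is the MISE of the corresponding c.d. estimator with weight $p(x)/f(y)$. For uniform marginals it is the ordinary MISE on the unit square, as studied in Efromovich (2007).

Efromovich (2010) also splits a c.d. into univariate and bivariate components. He proves that a data-driven estimator matches an Efromovich–Pinsker (EP) oracle with leading constant one, and that both converge at a univariate rate under independence. We ask whether these two properties can be kept together beyond independence.

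His actuarial example suggests where to look. There, some insurers use the credit score to set a premium and others ignore it. A simple model with two latent classes is $f(y|x)=w(x)f_1(y)+(1-w(x))f_2(y)$. It is equivalent to

$$\psi(y,x)=u(y)v(x),\qquad \int_0^1u=\int_0^1v=0,\tag{2}$$

which defines the Sarmanov family; see Lee (1996). Under (2), the natural EP oracle again converges at a univariate rate. We prove that it can no longer be matched, and we find the exact loss.

The results known to us on smooth densities of low rank concern rates; see Vandermeulen and Ledent (2021), and Chhor et al. (2024), whose $L_1$ bounds are optimal up to logarithms. Exact Bayes risks are known for a rank-one matrix in Gaussian noise; see Miolane (2017), Behne and Reeves (2022) and Zhang and Mondelli (2024).

The last paper is the closest in technique. It contains the equations (20) below, the associated Bayes risk in the Gaussian model, and the weighted matrix of Lemma 4, for which it obtains a spectral gap under an additional condition checked numerically. We prove the facts needed here directly, without that condition and in the c.d. model. The new conclusions are the best oracle constant, the minimax constant, and their attainment under unknown marginals.

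The oracle is studied in Sect. 2. The estimator, its oracle inequality and the lower bounds are given in Sect. 3, and all proofs are in Sect. 4.

The following notation is used throughout. Generic positive constants $C$ may depend on fixed parameters but not on $n$ or $\psi$. The symbol $\|\cdot\|$ denotes the $L_2$ norm of a function, the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. Set $\varphi_j(t):=2^{1/2}\cos(\pi jt)$ for $j\ge1$.

Consecutive blocks $B_1,\dots,B_T$, of lengths $L_k$, partition $\{1,\dots,D\}$, where $n^{1/3}\ln n\le D\le2n^{1/3}\ln n$. We require that $T\le C\ln^2n$ and that the block containing $j$ have length at most $C(\ln n+j/\ln\ln n)$. The weakly geometric blocks of Efromovich (2010), continued up to $D$, qualify. Finally, $\Phi:=(\varphi_1,\dots,\varphi_D)^\top$.

## 2 Oracle for a product dependence

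Let $u_j,v_j$ be the cosine coefficients of $u,v$, and let $\theta=(\theta_{jr}):=(u_jv_r)$. For $\alpha\ge1$ and $Q>0$ set

$$\mathcal P(\alpha,Q):=\Big\{\psi\ge-1\text{ of the form (2)}:\ \sum_{j,r\ge1}[(\pi j)^{2\alpha}+(\pi r)^{2\alpha}]\theta_{jr}^2\le Q\Big\}.\tag{3}$$

All these classes lie in $\mathcal P(1,Q)$. No smoothness, positivity or support assumption is made about $f(y)$ and $p(x)$.

When $v$ is known, estimation of $u$ is a univariate problem. Its EP oracle is

$$u^*:=\sum_{j=1}^D\mu_{1j}\hat u_j\varphi_j,\qquad \hat u_j:=\frac1{n\|v\|^2}\sum_{l=1}^n\varphi_j(F_Y(Y_l))\,v(F_X(X_l)),\tag{4}$$

where, for $j\in B_k$,

$$\mu_{1j}:=\frac{\Theta_k}{\Theta_k+n^{-1}},\qquad \Theta_k:=\|v\|^2L_k^{-1}\sum_{r\in B_k}u_r^2.\tag{5}$$

Define $v^*$ and $\mu_{2j}$ symmetrically. The oracle is $\psi^*:=u^*v^*$, with $\psi^*:=0$ if $\psi=0$. It does not depend on how $\psi$ is factorized. It is better informed than the oracle of Efromovich (2010), which uses the unknown c.d. only to choose shrinkage coefficients.

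The MISE of $\psi^*$ is governed by the effective dimension

$$N_1:=\sum_{j\le D}\mu_{1j}+n\|v\|^2\sum_{j>D}u_j^2$$

and its counterpart $N_2$. Also set

$$R_n^\circ:=P(\alpha)Q^{1/(2\alpha+1)}(2/n)^{2\alpha/(2\alpha+1)},$$

where $P(\alpha):=(2\alpha+1)^{1/(2\alpha+1)}[\alpha/(\pi(\alpha+1))]^{2\alpha/(2\alpha+1)}$. This is the risk of Pinsker (1980) for two univariate functions that share one Sobolev constraint.

**Theorem 1** *Uniformly over $\psi\in\mathcal P(1,Q)$, with $0/0:=0$,*

$$nR(\psi^*,\psi)=N_1+N_2-\frac{N_1N_2}{n\|\psi\|^2}+o(1)(N_1+N_2+\ln n).\tag{6}$$

*Moreover, $\sup_{\psi\in\mathcal P(\alpha,Q)}R(\psi^*,\psi)\le R_n^\circ(1+o(1))$ for every $\alpha\ge1$.*

Thus the oracle reduces the bivariate problem to two univariate ones.

## 3 Estimator, oracle inequality and lower bounds

Set aside the last $\lfloor n/\ln n\rfloor$ pairs as a second subsample. Within a subsample of size $m$, put $\hat Y_l:=(\text{rank of }Y_l-1/2)/m$, define $\hat X_l$ in the same way, and compute

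$$m^{-1}\sum_l\Phi(\hat Y_l)\Phi(\hat X_l)^\top.\tag{7}$$

Denote this matrix by $\hat\theta$ for the first subsample and by $\hat\theta'$ for the second.

A *filter* is a sequence with values in $[0,1]$ that is constant on blocks and zero beyond $D$. We identify it with a diagonal matrix. For two filters $\lambda_1,\lambda_2$ with values in $n^{-1}\mathbb Z$, let $y_1,y_2$ be leading left and right singular vectors of $\lambda_1^{1/2}\hat\theta\lambda_2^{1/2}$. Let $x_i$ be $\lambda_i^{1/2}y_i$, normalized to unit length if it is nonzero. This is a blockwise version of the two-way regularized decomposition of Huang et al. (2009).

The *candidates* are all matrices $c\,x_1x_2^\top$ obtained in this way, with $c\in n^{-1}\mathbb Z\cap[-n,n]$. Let $\tilde\theta$ be a candidate closest to $\hat\theta'$ in the Frobenius norm, and set

$$\tilde\psi(y,x):=\Phi(y)^\top\tilde\theta\,\Phi(x).\tag{8}$$

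This estimator uses neither $\alpha$, $Q$ nor the marginals. Put $c_*:=6\sqrt3-9$.

**Theorem 2 (Oracle inequality)** *There is an absolute constant $A$ such that, for every $Q>0$, $\eta>0$ and $n\ge n_0(Q,\eta)$,*

$$R(\tilde\psi,\psi)\le(c_*+\eta)R(\psi^*,\psi)+n^{-1}\ln^An\tag{9}$$

*for all $\psi\in\mathcal P(1,Q)$ and all marginal densities. For a fixed $\psi$, with $n_0$ depending on $\psi$, the constant $c_*$ may be replaced by $1$.*

**Theorem 3 (Lower bound)** *For every $\alpha\ge1$, $Q>0$ and $0\le c<c_*$,*

$$\liminf_{n\to\infty}\ n^{2\alpha/(2\alpha+1)}\inf_{\check\psi}\sup_{\psi\in\mathcal P(\alpha,Q)}\big[R(\check\psi,\psi)-cR(\psi^*,\psi)\big]>0.$$

*The infimum is over all estimators, which may depend on $F_Y$, $F_X$, $\alpha$ and $Q$.*

A uniform inequality with a constant below $c_*$ therefore needs a remainder as large in order as the minimax risk. In the least favorable example, each factor spreads its energy evenly over $k\to\infty$ coefficients, and $n\|\psi\|^2\sim k(1+\sqrt3)/2$. The oracle then loses the fraction $2/3$ of $\|\psi\|^2$. Every estimator loses, on average, at least the fraction $4\sqrt3-6=0.928\ldots$

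Sharp minimaxity cannot be deduced from (9), but it does hold. For $0\le b<1$ put $s_b(t):=((b+t^{2\alpha})^{-1/2}-1)_+$ and

$$J_1(b):=\int_0^1\frac{s_b}{1+s_b}\,dt,\qquad J_2(b):=\int_0^1\frac{s_b^2}{1+s_b}\,dt,\qquad J_3(b):=\int_0^1t^{2\alpha}s_b\,dt.$$

With $\xi_b:=J_1(b)/J_2(b)$, define

$$\kappa(\alpha):=\sup_{0<b<1}\frac{J_1(b)}{J_1(0)}\Big(1+\frac{\xi_b}2\Big)\Big[\frac{J_3(0)}{(1+\xi_b)J_3(b)}\Big]^{1/(2\alpha+1)}.\tag{10}$$

**Theorem 4** *For every $\alpha\ge1$ and $Q>0$, whether or not the marginals are known,*

$$\inf_{\check\psi}\sup_{\psi\in\mathcal P(\alpha,Q)}R(\check\psi,\psi)=\kappa(\alpha)R_n^\circ(1+o(1)).$$

*The estimator (8) attains this risk, and $\kappa(\alpha)>1$.*

For example, $b=1/25$ gives $\kappa(1)>1.05$.

These results concern a random design and a single product (2). When the marginals are unknown, only the component $\psi$ is estimated. The estimator searches over $\exp(O(\ln^3n))$ candidates, and no claim is made about its behavior in small samples.

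## 4 Proofs

Ranks are invariant under the quantile transformations, so we may assume that $Y$ and $X$ are uniform on $[0,1]$. Since $u$ has zero mean, $\|u\|_\infty^2\le2\|u\|\|u'\|$, and the same holds for $v$. Hence, on $\mathcal P(1,Q)$,

$$\|\psi\|_\infty^2\le2Q,\qquad \max(\|u\|_\infty^2\|v\|^2,\ \|u\|^2\|v\|_\infty^2)\le2Q^{1/2}\|\psi\|\le2Q.\tag{11}$$

The identity $\varphi_j^2=1+2^{-1/2}\varphi_{2j}$ and Bessel's inequality give, for $\|h\|\le1$,

$$E\varphi_j^2(Y)h^2(X)=\|h\|^2+\beta_j,\qquad\sum_j\beta_j^2\le C.\tag{12}$$

Uniform statements are proved along an arbitrary sequence $\psi=\psi_n$, and we pass to subsequences freely. Given a normalization $N=N(n)$, write

$$(n/N)^{1/2}\theta=a_1a_2^\top,\qquad\|a_1\|^2=\|a_2\|^2=:\sigma.$$

For a filter $\lambda$ put $\rho_i(\lambda):=\sigma\|(1-\lambda)a_i\|^2+N^{-1}\sum_j\lambda_j^2$. Minimizing block by block gives

$$e_i:=N_i/N=\min_\lambda\rho_i(\lambda)=\rho_i(\mu_i)=\sigma\,a_i^\top(1-\mu_i)a_i\le\sigma^2.\tag{13}$$

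We use two inequalities of Tropp (2012, 2016). Let $S_l$ be independent centered matrices with dimensions at most $D$, and let $V:=\max(\|\sum ES_lS_l^\top\|,\|\sum ES_l^\top S_l\|)$. Then

$$\Pr\Big(\Big\|\sum S_l\Big\|>C(\sqrt{Vt}+Lt)\Big)\le2De^{-t}\quad\text{if all }\|S_l\|\le L,\tag{14}$$

$$E\Big\|\sum S_l\Big\|^2\le C\ln^2n\,\big(V+E\max_l\|S_l\|^2\big).\tag{15}$$

*Proof of Theorem 1* Take $N=N_1+N_2+\ln n$ and assume $\psi\ne0$. The normalized error of $u^*$ is

$$\Delta_1=-(1-\mu_1)a_1+\sigma^{-1/2}\mu_1\zeta,\qquad \zeta:=(nN)^{-1/2}\sum_l[\Phi(Y_l)h(X_l)-E\Phi(Y)h(X)],$$

where $h:=v/\|v\|$. By (11), the covariance matrix of $\zeta$ has norm at most $C/N$, and $Eh^4(X)\le\|h\|_\infty^2\le Cn^{1/2}/\sigma$. Put $t:=N^{-1}\sum\mu_{1j}^2\le e_1$. By (12), $E\|\mu_1\zeta\|^2=t+o(1)$.

For i.i.d. centered vectors $z_l$ with covariance $\Sigma$, the variance of $\|n^{-1/2}\sum z_l\|^2$ is at most $2\operatorname{tr}\Sigma^2+n^{-1}E\|z_1\|^4$. Therefore

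$$\operatorname{Var}\|\mu_1\zeta\|^2\le C\Big(\frac tN+\frac{t^2}{\sigma n^{1/2}}\Big),\qquad E\|\mu_1\zeta\|^4\le Ct^2(1+\sigma^{-1}).$$

The error $\Delta_2$ of $v^*$ is treated in the same way.

If $\sigma\to0$, then $t\le\sigma^2$ implies $E\|\Delta_i\|^4\to0$. Both sides of (6) are then $o(N)$.

If $\sigma$ is bounded below, the preceding bounds and (13) show that $\sigma\|\Delta_i\|^2-e_i$ and $a_i^\top\Delta_i+e_i/\sigma$ tend to zero in mean square. The normalized loss $\|(a_1+\Delta_1)(a_2+\Delta_2)^\top-a_1a_2^\top\|_F^2$ equals

$$\sigma\|\Delta_1\|^2+\sigma\|\Delta_2\|^2+\|\Delta_1\|^2\|\Delta_2\|^2+2(a_1^\top\Delta_1)(a_2^\top\Delta_2)+2\|\Delta_1\|^2a_2^\top\Delta_2+2\|\Delta_2\|^2a_1^\top\Delta_1.$$

Its mean is $e_1+e_2-e_1e_2/\sigma^2+o(1)$, which proves (6).

For the second assertion take $N=n^{1/(2\alpha+1)}$. The constraint in (3) becomes

$$\sigma\sum_{i=1}^2\sum_j(\pi j/N)^{2\alpha}a_{ij}^2\le Q.\tag{16}$$

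On a block with first index $j$, let $\lambda$ equal $(1-(j/(\ell N))^\alpha)_+$. Then

$$\rho_1(\lambda)+\rho_2(\lambda)\le Q(\pi\ell)^{-2\alpha}+2\ell\int_0^1(1-t^\alpha)^2dt+o(1).\tag{17}$$

For the minimizing $\ell$, the right side is $(n/N)R_n^\circ+o(1)$. Now apply (13) and (6). Theorem 1 is proved.

The proof of Theorem 2 needs five lemmas. An event is called *overwhelming* if its complement has probability $o(n^{-k})$ for every $k$, uniformly over $\mathcal P(1,Q)$. We write $\xi\lesssim b_n$ if the event $\xi\le b_n\ln^Kn$ is overwhelming for some absolute constant $K$.

For a subsample of size $m$, let $\bar\theta$, $\bar u$ and $\bar v$ be the averages of $\Phi(Y_l)\Phi(X_l)^\top$, $u(Y_l)\Phi(Y_l)$ and $v(X_l)\Phi(X_l)$. Put $\mathbf u:=E\bar u=(u_j)_{j\le D}$ and $\mathbf v:=E\bar v$.

**Lemma 1** *For either subsample, the matrix (7) equals*

$$\bar\theta-(\bar u-\mathbf u)\mathbf v^\top-\mathbf u(\bar v-\mathbf v)^\top+\mathcal E,\qquad\|\mathcal E\|\lesssim n^{-1/2}.$$

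*Proof of Lemma 1* Extend all functions evenly and periodically. The $\hat Y_l$ form a regular grid, so the Cauchy–Schwarz inequality gives

$$m^{-1}\sum_l(g(t_l)-g(\hat Y_l))^2\le C\epsilon^2\|g'\|^2\quad\text{if }\max_l|t_l-\hat Y_l|\le\epsilon\in[m^{-1},1].\tag{18}$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, we may assume that all $|\hat Y_l-Y_l|$ and $|\hat X_l-X_l|$ are at most $\epsilon_n:=n^{-1/2}\ln^2n$. Put $\delta_l:=\Phi(\hat Y_l)-\Phi(Y_l)$, and define $\delta_l'$ from $X_l$ in the same way. Then $\|\delta_l\|\lesssim1$, and (18) gives $\|m^{-1}\sum\delta_l\delta_l^\top\|\lesssim n^{-1/3}$.

The functions $1,\varphi_1,\dots,\varphi_D$ are orthonormal on the grid. The grid average of $u\varphi_j$ differs from $u_j$ by a signed sum of the $u_{2km\pm j}$, $k\ge1$, and the vector of these differences has norm at most $C\|u'\|/m$. Together with (18), this yields

$$m^{-1}\sum\delta_l=-m^{-1}\sum\Phi(Y_l),\qquad\|v\|\,\Big\|m^{-1}\sum u(Y_l)\delta_l+\bar u-\mathbf u\Big\|\le C\epsilon_n.$$

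Hoeffding's inequality, applied to each coordinate, now shows that $\|m^{-1}\sum\delta_l\|$ and $\|v\|\,\|m^{-1}\sum u(Y_l)\delta_l\|$ are both $\lesssim n^{-1/3}$.

Let $\Psi$ be a deterministic $\mathbb R^D$-valued function with $\|\Psi(x)\|^2\le Db^2$ and $\|\int\Psi\Psi^\top\|\le b^2$. Put $\mathcal T(\Psi):=m^{-1}\sum\delta_l\Psi(X_l)^\top$. Given the responses, the $X_l$ are independent with bounded densities $1+u(Y_l)v(x)$. The conditional mean of $\mathcal T(\Psi)$ is

$$\Big(m^{-1}\sum\delta_l\Big)\int\Psi^\top+\Big(m^{-1}\sum u(Y_l)\delta_l\Big)\int v\Psi^\top.$$

By (14), with probability at least $1-2De^{-t}$ the deviation from this mean is at most $b(\sqrt{t/n}+tn^{-5/6})$ times a power of $\ln n$.

Taking $\Psi=\Phi$ gives $\|m^{-1}\sum\delta_l\Phi(X_l)^\top+(\bar u-\mathbf u)\mathbf v^\top\|\lesssim n^{-1/2}$. The symmetric bound holds for $m^{-1}\sum\Phi(Y_l)\delta_l'^\top$.

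It remains to bound $m^{-1}\sum\delta_l\delta_l'^\top$. Consider the functions $s$ that are constant on $\lceil n^{1/3}\rceil$ equal cells and take values in $n^{-1}\mathbb Z\cap[-\epsilon_n,\epsilon_n]$. The logarithm of their number is $\lesssim n^{1/3}$. For $\Psi_s(x):=\Phi(x+s(x))-\Phi(x)$ we can take $b=CD\epsilon_n\lesssim n^{-1/6}$. A union bound gives $\max_s\|\mathcal T(\Psi_s)\|\lesssim n^{-1/2}$.

By Bernstein's inequality, the centered empirical distribution function has oscillation $\lesssim n^{-2/3}$ on every cell. Hence some $s$ satisfies $\max_l|\hat X_l-X_l-s(X_l)|\lesssim n^{-2/3}$. For this $s$, (18) and the Cauchy–Schwarz inequality give

$$\Big\|m^{-1}\sum\delta_l\delta_l'^\top-\mathcal T(\Psi_s)\Big\|\lesssim n^{-1/6}Dn^{-2/3}\lesssim n^{-1/2}.$$

Lemma 1 is proved.

We can now control the selection step. Let $\xi$ be the maximum of $|\langle g,\hat\theta'-\theta\rangle|$ over differences $g$ of two candidates, normalized by $\|g\|_F=1$. For each candidate $\tau$,

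$$\|\tilde\theta-\theta\|_F^2\le\|\tau-\theta\|_F^2+2\xi\|\tilde\theta-\tau\|_F,$$

and therefore

$$\|\tilde\theta-\theta\|_F\le\min_\tau\|\tau-\theta\|_F+2\xi.\tag{19}$$

Condition on the first subsample. Each $g$ has rank at most two, so $|\langle g,\mathcal E\rangle|\le2\|\mathcal E\|$. The rest of $\langle g,\hat\theta'-\theta\rangle$ is an average of centered i.i.d. variables that are bounded by $CD$ and have variance at most $C$. There are $\exp(O(\ln^3n))$ differences, so Bernstein's inequality gives $\xi\lesssim n^{-1/2}$.

Fix an absolute constant $A\ge2$ such that $n(\xi^2+\|\mathcal E\|^2)\le\ln^{A-2}n$ is overwhelming, for the remainder $\mathcal E$ of either subsample. These quantities are always bounded by a power of $n$. Hence $(n/N)E(\xi^2+\|\mathcal E\|^2)\to0$ whenever $N\ge\ln^An$.

From now on, $\ln^An\le N\le3D$. For sets $I_1,I_2\subset\{1,\dots,D\}$ of size $O(N)$, let $W$ and $\bar W$ be the $I_1\times I_2$ submatrices of $(n/N)^{1/2}(\hat\theta-\theta)$ and $(n/N)^{1/2}(\bar\theta-\theta)$. Here $\bar\theta$ may be based on the first subsample or on the whole sample. Let $G$ be an $I_1\times I_2$ matrix with independent $\mathcal N(0,1/N)$ entries.

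**Lemma 2**

(a) *The event $\|W\|\le C\ln n$ is overwhelming.*

(b) *If $\|\psi\|\le n^{-1/4}$, then each of $W$ and $\bar W$ can be coupled with $G$ so that its distance from $G$ in operator norm is $o(1)$ outside an event of probability $O(n^{-c})$, for some $c>0$.*

(c) *Let $\lambda$ be a filter supported on $I_1$. Let $h$ and $z$ be deterministic vectors, with $h$ supported on $I_2$, $\|h\|\le1$ and $\|z\|\le C$. Then*

$$E\|z+\lambda Wh\|^2\le\|z\|^2+N^{-1}\sum\lambda_j^2+o(1).$$

*Proof of Lemma 2* By Lemma 1, $W=\bar W-W_1-W_2$ up to a negligible remainder, where $W_1$ and $W_2$ are the two normalized correction terms. Part (a) follows from (14) for $\bar W$, where $V\le C$, and from Hoeffding's inequality for $W_1$ and $W_2$.

For (c), identify $h$ with the function $h^\top\Phi$. The $j$th coordinate of $(\bar W-W_1)h$ is $(n/N)^{1/2}$ times the average of $\varphi_j(Y)[h(X)-E(h(X)|Y)]$. This variable is centered, and its second moment is at most (12). In addition, $E\|W_2h\|^2\le C/N$ by (11). This proves (c).

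For (b), note that $E\|W_i\|_F^2\le C\|\psi\|^2$, so only $\bar W$ matters. Since $m/n\to1$, we may take $m=n$. Let $\Phi_i$ be the restriction of $\Phi$ to $I_i$. We make four changes to $\bar W$, each of mean squared operator norm $O(n^{-c})$.

First, replace each pair by a uniform pair on $[0,1]^2$, using a maximal coupling. On the event that the two pairs differ, their subdensities are the positive and negative parts of $\psi$. By (11), the centered change has $V\le C\|\psi\|^{1/2}$, and its summands have norm at most $C(N/n)^{1/2}$. Apply (15).

Second, round both coordinates to the midpoints of $M:=\lfloor n^{2/5}\rfloor$ equal cells. Rounding changes a function $z^\top\Phi$ by at most $\pi D\|z\|/M$ in $L_2$. Hence $V\le C(D/M)^2$, and (15) applies again.

Third, replace the sample size by an independent Poisson variable with mean $n$. The mean squared Frobenius norm of this change is at most $CNn^{-1/2}$.

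The matrix is now $N^{-1/2}O_1^\top\Xi O_2$. Here the entries of $\Xi$ are independent standardized Poisson$(n/M^2)$ variables. The rows of $O_i$ are the values of $M^{-1/2}\Phi_i^\top$ at the midpoints, and its columns are orthonormal.

Fourth, couple each entry of $\Xi$ with a standard normal variable through quantiles. The $L_1$ Berry–Esseen bound and bounded fourth moments show that the difference has mean square at most $C(M^2/n)^{1/3}$. Thus $V\le C(M^2/n)^{1/3}$ and $E\max\|S_l\|^2\le CN/M$ in (15). The resulting matrix has the law of $G$. Lemma 2 is proved.

A *profile* is a pair $g=(g_1,g_2)$ of bounded nonnegative functions on $(0,\infty)$ with bounded support. Put $U_i:=\int g_i$ and consider the equations

$$q_1=\int\frac{g_1^2q_2}{1+g_1q_2},\qquad q_2=\int\frac{g_2^2q_1}{1+g_2q_1}.\tag{20}$$

For nonzero $g_1,g_2$, the composition of the two right sides is increasing, bounded and strictly concave, with slope $\int g_1^2\int g_2^2$ at zero. A positive solution therefore exists exactly when this slope exceeds one, and it is unique. We then call $g$ *supercritical*. Otherwise we set $q_1=q_2=0$.

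**Lemma 3** *Let $\sigma>0$, $\sigma\ge\max(U_1,U_2)$ and $p_i:=\int g_i^2\sigma/(1+g_i\sigma)$. Then*

$$\sigma^2-q_1q_2\le c_*(\sigma^2-p_1p_2).$$

*Equality holds if $g_1=g_2$ equals $\gamma$ on $(0,\ell]$ and zero elsewhere, $\sigma=\gamma\ell$, and $\gamma^2\ell=(1+\sqrt3)/2$.*

*Proof of Lemma 3* Put $z_i:=q_i/\sigma$ and $z:=(z_1z_2)^{1/2}$. Complete $g_1(t)\,dt/\sigma$ to a probability measure by adding an atom at a point where $g_1=0$.

In the supercritical case, $\lambda:=g_1q_2/(1+g_1q_2)$ has mean $z_1$ under this measure. Also, $p_1/\sigma$ is the mean of the concave function $\lambda/(z_2+(1-z_2)\lambda)$. By Jensen's inequality, and by symmetry,

$$p_i/\sigma\le z_i/(z_1+z_2-z_1z_2).$$

Since $z_1+z_2\ge2z$, we obtain $p_1p_2/\sigma^2\le(2-z)^{-2}$.

Otherwise $z=0$, and Jensen's inequality gives $p_i/\sigma\le t_i/(1+t_i)$ with $t_i:=\int g_i^2$. As $t_1t_2\le1$, the same bound $p_1p_2/\sigma^2\le1/4$ holds. In both cases,

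$$\frac{\sigma^2-q_1q_2}{\sigma^2-p_1p_2}\le\frac{1-z^2}{1-(2-z)^{-2}}=\frac{(1+z)(2-z)^2}{3-z}.$$

The maximum over $[0,1]$ is $6\sqrt3-9$, attained at $z=2-\sqrt3$. For the flat profile in the statement, $z=1-1/(\gamma^2\ell)=2-\sqrt3$ and every inequality is an equality. Lemma 3 is proved.

Suppose that each $I_i$ is divided into a fixed number of *groups*. Suppose that, for every group, its size divided by $N$ and its energy $\sum a_{ij}^2$ have positive finite limits. The *profile of the groups* consists of step functions $g_i$ with one step for each group, whose length and area are these two limits. Functions of $g_i$ are identified with diagonal matrices on $I_i$, and their integrals are taken over the support of $g_i$.

**Lemma 4** *Let the profile of the groups be supercritical. Restrict $a_i$ to $I_i$, and let $Z$ satisfy $\|Z-a_1a_2^\top-G\|\to0$ in probability. Put $d_1:=g_1^{-1}+U_2$ and $d_2:=g_2^{-1}+U_1$.*

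*Then the largest singular value of $d_1^{-1/2}Zd_2^{-1/2}$ tends to one in probability. For some $\eta>0$, the second is at most $1-\eta$ with probability tending to one. If $y_1,y_2$ are the leading singular vectors and $x_i:=d_i^{-1/2}y_i$, then*

$$(a_i^\top x_i)^2/\|x_i\|^2\to q_i\quad\text{in probability}.$$

*Proof of Lemma 4* Because of the asserted gap, it suffices to treat $Z=a_1a_2^\top+G$. Put $r_1:=g_1/(1+g_1q_2)$, define $r_2$ symmetrically, and set $\varepsilon_i:=\int r_i=U_i-q_i$ and $\gamma_i:=\int r_i^2$. From (20),

$$r_1=\frac1{d_1-\varepsilon_2},\qquad\int g_1r_1=\frac{q_1}{q_2},\qquad q_2^2\int g_1r_1^2=q_1-q_2\gamma_1,\tag{21}$$

and likewise with the indices exchanged. The last identity shows that $\gamma_1\gamma_2<1$. Write

$$\mathbf d:=\begin{pmatrix}d_1&0\\0&d_2\end{pmatrix},\qquad\mathbf G:=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},$$

and form $\mathbf Z$ from $Z$ as $\mathbf G$ is formed from $G$.

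*Step 1: the gap.* Let $\varepsilon_i':=\varepsilon_i+\tau\gamma_i^{1/2}$. Since $\gamma_1\gamma_2<1$, for small $\tau>0$ there is $\eta_0>0$ such that

$$\int(d_1-\varepsilon_2')^{-1}\le\varepsilon_1'-\eta_0,\qquad\int(d_2-\varepsilon_1')^{-1}\le\varepsilon_2'-\eta_0.$$

Fix $t_1^2+t_2^2=1$, and let $\zeta_1,\zeta_2$ be independent $\mathcal N(0,I/N)$ vectors. Take suprema over $\|x_i\|=t_i$. The Sudakov–Fernique inequality, followed by completing the squares, gives

$$\begin{aligned}E\sup x^\top(\mathbf G-\mathbf d)x&\le E\sup\,[2t_2\zeta_1^\top x_1+2t_1\zeta_2^\top x_2-x^\top\mathbf dx]\\&\le t_2^2\int(d_1-\varepsilon_2')^{-1}+t_1^2\int(d_2-\varepsilon_1')^{-1}-\varepsilon_2't_1^2-\varepsilon_1't_2^2+o(1)\\&\le-\eta_0+o(1).\end{aligned}$$

By Gaussian concentration and a finite net in $(t_1,t_2)$, we have $\mathbf d-\mathbf G\succeq(\eta_0/2)I$ with probability tending to one. Thus $\|d_1^{-1/2}Gd_2^{-1/2}\|\le1-\eta$. Interlacing gives the same bound for the second singular value.

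*Step 2: the resolvent.* For a diagonal $\mathbf d'$ that is constant on groups and close to $\mathbf d$, put $\Gamma(\mathbf d'):=(\mathbf d'-\mathbf G)^{-1}$. By Step 1, its Neumann series converges geometrically.

By Wick's formula, the average diagonal entry of each term over a group converges in probability to a sum over noncrossing pairings; see Shlyakhtenko (1996). These sums are the nonnegative coefficients of the power series in $z$ that solves

$$r_1'=(d_1')^{-1}\Big(1+z^2r_1'\int r_2'\Big),\qquad r_2'=(d_2')^{-1}\Big(1+z^2r_2'\int r_1'\Big).$$

At $z=1$ the series is the smallest positive solution, since by induction every positive solution dominates its partial sums.

At $\mathbf d'=\mathbf d$ this solution is $(r_1,r_2)$. Indeed, the differences $\delta_i:=\int(r_i-r_i')\ge0$ satisfy $\delta_1\le\gamma_1\delta_2$ and $\delta_2\le\gamma_2\delta_1$, so they vanish. For nearby $\mathbf d'$, the same argument identifies the series with the smooth solution given by the implicit function theorem.

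The law of $\mathbf G$ is invariant under independent rotations within the groups. Hence, for bounded deterministic vectors $b,b'$,

$$b^\top\Gamma(\mathbf d')b'-b^\top\operatorname{diag}(r_1',r_2')\,b'\to0\quad\text{in probability}.\tag{22}$$

*Step 3: the outlier.* We use the determinant argument of Benaych-Georges and Nadakuditi (2012). Embed $a_1,a_2$ in the two coordinate blocks, and put $\Gamma_{ik}:=a_i^\top\Gamma(t\mathbf d)a_k$. The matrix $t\mathbf d-\mathbf Z$ is singular exactly when $(1-\Gamma_{12})^2-\Gamma_{11}\Gamma_{22}=0$.

By (22), the left side tends to $1-\int g_1r_1'\int g_2r_2'$. This limit is strictly increasing in $t$, and by (21) it vanishes at $t=1$. So some singular value tends to one, and by Step 1 it is the largest.

At that value of $t$, the vector $x=(x_1,x_2)$ satisfies

$$x=\Gamma(t\mathbf d)\,[(a_2^\top x)a_1+(a_1^\top x)a_2].$$

By (21) and (22), we can rescale $x$ so that $a_i^\top x\to q_i$ for both $i$. Then $x=\Gamma(\mathbf d)b+o_P(1)$, where $b:=q_2a_1+q_1a_2$.

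Let $\Pi$ be the projection on the first coordinate block. Up to $o_P(1)$, $\|x_1\|^2$ is the derivative at $s=0$ of the convex function $b^\top\Gamma(\mathbf d-s\Pi)b$. Convexity allows us to differentiate the limit in (22). The derivatives of $r_1'$ and $r_2'$ are $r_1^2/(1-\gamma_1\gamma_2)$ and $\gamma_1r_2^2/(1-\gamma_1\gamma_2)$. By (21),

$$\|x_1\|^2\to\frac{(q_1-q_2\gamma_1)+\gamma_1(q_2-q_1\gamma_2)}{1-\gamma_1\gamma_2}=q_1.$$

In the same way $\|x_2\|^2\to q_2$. Lemma 4 is proved.

Below, when $\sigma$ converges, its limit is denoted by the same letter.

**Lemma 5**

(a) *If $\sigma$ has a finite limit, and some groups that are unions of blocks have profile $g$, then*

$$\limsup\,(n/N)R(\tilde\psi,\psi)\le\sigma^2-q_1q_2.$$

(b) *If $\sigma\to\infty$, and the filters $\lambda_1,\lambda_2$ have $O(N)$ nonzero entries and bounded $\rho_i(\lambda_i)$, then*

$$(n/N)R(\tilde\psi,\psi)\le\rho_1(\lambda_1)+\rho_2(\lambda_2)+o(1).$$

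*Proof of Lemma 5* By (19), it suffices to bound the expected loss of the best candidate. For unit vectors $x_1,x_2$, the best multiple of $x_1x_2^\top$ has normalized loss

$$\sigma^2-(a_1^\top x_1)^2(a_2^\top x_2)^2\le\sigma\sum_i\operatorname{dist}^2(a_i,\mathbb Rx_i).\tag{23}$$

Rounding the multiple to the grid has a negligible effect.

(a) If $g$ is not supercritical, use the zero candidate. Otherwise use filters that are proportional to $d_i^{-1}$ on $I_i$, zero elsewhere, and rounded to the grid. Lemmas 2(b) and 4 give the limit in probability of the left side of (23). Bounded convergence gives the limit of its mean.

(b) Round the filters upward to the grid, and let $I_i$ be their supports. Put $\omega:=C$ if $\sigma\le\ln^3n$, and $\omega:=C\ln n$ otherwise. In the first case $\|\psi\|\le n^{-1/4}$. By Lemma 2(a) and (b), the event $\Omega:=\{\|W\|\le\omega\}$ satisfies $\sigma^2\Pr(\Omega^c)\to0$. Also, $\omega^2/\sigma\to0$.

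Let $Z:=(n/N)^{1/2}\hat\theta$. Since $\|(1-\lambda_i^{1/2})a_i\|\le C\sigma^{-1/2}$, on $\Omega$ we have

$$\|\lambda_1^{1/2}Z\lambda_2^{1/2}-a_1a_2^\top\|\le C\omega.$$

By Wedin's perturbation bound, $y:=\lambda_2^{1/2}y_2$, with a suitable sign, lies within $C\omega/\sigma$ of the deterministic vector $h:=\lambda_2^{1/2}a_2/\sigma^{1/2}$.

The vector $x_1$ is proportional to $\lambda_1Zy=(a_2^\top y)\lambda_1a_1+\lambda_1Wy$, and $a_2^\top y=\sigma^{1/2}(1+O(\omega/\sigma))$. Therefore

$$\sigma^{1/2}\operatorname{dist}(a_1,\mathbb Rx_1)\le\|\sigma^{1/2}(\lambda_1-1)a_1+\lambda_1Wh\|+C\omega^2/\sigma.$$

By Lemma 2(c), the right side has mean square at most $\rho_1(\lambda_1)+o(1)$. The same argument for $x_2$, together with (23), proves Lemma 5.

*Proof of Theorem 2* Take $N=N_1+N_2+\ln^An$, which is at most $3D$ for large $n$. By (6),

$$(n/N)R(\psi^*,\psi)=\mathcal O(e_1,e_2)+o(1),\qquad\mathcal O(e_1,e_2):=e_1+e_2-e_1e_2/\sigma^2.$$

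Since $e_i\le\sigma^2$, we have $\mathcal O(e_1,e_2)\ge(e_1+e_2)/2$. It follows that

$$(n/N)[\eta R(\psi^*,\psi)+n^{-1}\ln^An]\ge\min(\eta/2,1)+o(1).$$

It is therefore enough to prove that

$$(n/N)R(\tilde\psi,\psi)\le c_*\mathcal O(e_1,e_2)+o(1).\tag{24}$$

If $\sigma\to0$, the zero candidate gives (24). Otherwise fix $\epsilon\in(0,1/3)$ and define filters $\lambda_i$ as follows. On blocks contained in $[1,\epsilon N]$, put $\lambda_i=1$. On any other block, put $\lambda_i=0$ if $\mu_i\le\epsilon$, and otherwise round $\mu_i$ upward to an integer power of $(1+\epsilon)^{-1}$. These filters have at most $(\epsilon+\epsilon^{-1})N$ nonzero entries, and

$$\rho_i(\lambda_i)\le(1+\epsilon)^2e_i+\epsilon.\tag{25}$$

If $\sigma\to\infty$, apply Lemma 5(b) and let $\epsilon\to0$. This gives (24) with $1$ in place of $c_*$, and it covers every fixed $\psi\ne0$.

Finally, let $\sigma$ have a positive finite limit. Take the nonzero level sets of $\lambda_i$ as groups, and pass to a subsequence along which their normalized sizes and energies converge. The group of level one has size at least $(\epsilon+o(1))N$. On any other group $\mu_i\le(1+\epsilon)^{-1}$, so its energy is at most its size divided by $N\epsilon\sigma$. After discarding the groups of vanishing energy, we thus obtain a profile $g$.

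Minimizing $\rho_i$ over filters that are constant on the groups and zero outside them gives $\rho_i(\lambda_i)\ge\sigma(\sigma-p_i)+o(1)$. On $[0,\sigma^2]^2$, the function $\mathcal O$ is nondecreasing and 1-Lipschitz in each argument. Hence (25) yields

$$\sigma^2-p_1p_2=\mathcal O\big(\sigma(\sigma-p_1),\sigma(\sigma-p_2)\big)\le\mathcal O(e_1,e_2)+C\epsilon+o(1).$$

Apply Lemmas 5(a) and 3, and let $\epsilon\to0$, to obtain (24). Theorem 2 is proved.

In the rest of the article, $N=n^{1/(2\alpha+1)}$. For a profile $g$ put

$$\mathcal B(g):=U_1U_2-q_1q_2,\qquad\mathcal C(g):=\int(\pi t)^{2\alpha}[U_2g_1(t)+U_1g_2(t)]\,dt.$$

The next lemma is the source of both lower bounds. Its proof uses integration by parts, as in the van Trees inequality (Gill and Levit 1995), but applies it to the posterior density.

**Lemma 6** *Let $g$ be a supercritical step profile that is positive on $(0,\ell]$, zero elsewhere, and satisfies $\mathcal C(g)<Q$. For large $n$ there are priors on $\mathcal P(\alpha,Q)$ whose Bayes risks, with known marginals, are at least $(N/n)(\mathcal B(g)+o(1))$. On their supports, $u_j=v_j=0$ for $j>\ell N$, and $\sigma^2\to U_1U_2$ uniformly.*

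*Proof of Lemma 6* Let $w=(a_1,a_2)$ have independent coordinates $a_{ij}\sim\mathcal N(0,g_i(j/N)/N)$, $j\le\ell N$, and denote its density by $\phi$. In this proof the norms of $a_1$ and $a_2$ need not be equal. Put

$$\psi_w(y,x):=(N/n)^{1/2}\,(a_1^\top\Phi(y))\,(a_2^\top\Phi(x)).$$

Let $\mathcal G$ be the set on which $\|a_i^\top\Phi\|_\infty\le\ln n$, and on which the energies of all steps and the sums $\sum_j(\pi j/N)^{2\alpha}a_{ij}^2$ are within $N^{-1/4}$ of their means. Gaussian tail bounds, applied on a fine grid for the supremum norm, show that $\mathcal G$ is overwhelming.

Take the prior proportional to $\chi^2\phi$, where $\chi(w):=(1-n\operatorname{dist}(w,\mathcal G))_+$. Uniformly on its support, $\|\psi_w\|_\infty\to0$, the groups defined by the steps have profile $g$, and $\psi_w\in\mathcal P(\alpha,Q)$ for large $n$. Under this prior,

$$E\|\nabla\chi/\chi\|^2\le n^2\phi(\mathcal G^c)/\phi(\mathcal G)\to0.$$

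Let $Z$ be $(n/N)^{1/2}\bar\theta$, computed from the whole sample and restricted to indices at most $\ell N$. The gradient of the log-likelihood with respect to $a_1$ is

$$NZa_2-(N/n)^{1/2}\sum_l\Phi(Y_l)\,(a_2^\top\Phi(X_l))\,\frac{\psi_w(Y_l,X_l)}{1+\psi_w(Y_l,X_l)},$$

with $\Phi$ restricted to the same indices. Given $w$, the subtracted term has mean exactly $N\|a_2\|^2a_1$ and total variance at most $CN^2\|\psi_w\|_\infty^2$. The gradient with respect to $a_2$ is symmetric.

Add the gradient of the log-prior and put $H:=\mathbf d-\mathbf Z$. The gradient of the log-posterior is then

$$N(-Hw+\zeta),\qquad E\|\zeta\|^2\to0.$$

Note that $H$ depends only on the data.

The posterior density is Lipschitz and compactly supported. Integration by parts gives $E[N(-Hw+\zeta)w^\top\mid\text{data}]=-I$. Hence $M:=E[ww^\top\mid\text{data}]$ satisfies

$$HM=N^{-1}I+E[\zeta w^\top\mid\text{data}],$$

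and so $\|HM\|_F\to0$ in probability.

Lemmas 2(b) and 4 apply along every sequence of points in the supports, and therefore also under the priors. With probability tending to one, all eigenvalues of $\mathbf d^{-1/2}H\mathbf d^{-1/2}$ but one are at least $\eta$. The exceptional eigenvector is $(y_1,y_2)$. Since $M$ is symmetric, $\|M-c\,xx^\top\|_F\to0$ in probability for some random scalar $c$, where $x=(x_1,x_2)$.

The Bayes estimator of $a_1a_2^\top$ is the off-diagonal block of $M$. Its loss is therefore at least

$$\min_c\|a_1a_2^\top-c\,x_1x_2^\top\|_F^2+o_P(1)=U_1U_2-q_1q_2+o_P(1).$$

Fatou's lemma completes the proof of Lemma 6.

*Proof of Theorem 3* Take the flat profile of Lemma 3. Its cost $\mathcal C(g)$ is proportional to $\ell^{2\alpha+1}$, so we can choose $\ell$ with $\mathcal C(g)<Q$. Use the priors of Lemma 6.

In (13), take the filter equal to $\gamma^2\ell/(1+\gamma^2\ell)$ on the blocks that meet $[1,\ell N]$, and zero elsewhere. This gives $e_i\le\sigma(\sigma-p_i)+o(1)$ uniformly on the supports. By (6), the normalized MISE of the oracle there is at most $\sigma^2-p_1p_2+o(1)$.

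By Lemmas 6 and 3, the normalized average MISE of every estimator is at least $c_*(\sigma^2-p_1p_2)+o(1)$. Since $\sigma^2-p_1p_2=2\sigma^2/3>0$, Theorem 3 is proved.

**Lemma 7** *Put $K:=\kappa(\alpha)2^{2\alpha/(2\alpha+1)}P(\alpha)$. Every profile satisfies $\mathcal B\le K\mathcal C^{1/(2\alpha+1)}$. The supremum of $\mathcal B$ over the profiles allowed in Lemma 6 is $KQ^{1/(2\alpha+1)}$. Moreover, $\kappa(\alpha)>1$.*

*Proof of Lemma 7* First let $g$ be supercritical. Put

$$f_1:=g_1q_2,\quad f_2:=g_2q_1,\quad\nu:=q_1q_2,\quad S_i:=\int f_i,\quad V_i:=\int t^{2\alpha}f_i.$$

Then $\int f_i^2/(1+f_i)=\nu$ for both $i$, and

$$\mathcal B=S_1S_2/\nu-\nu,\qquad\mathcal C=\pi^{2\alpha}(S_2V_1+S_1V_2)/\nu.\tag{26}$$

The ratio $\mathcal B/\mathcal C^{1/(2\alpha+1)}$ is unchanged by a common dilation of the argument of $f_1,f_2$. So we may take $\nu=1$. For $0<z<1$ define

$$\Upsilon(z):=\inf\Big\{\int t^{2\alpha}s:\ s\ge0,\ \int s=1,\ \int\frac{s^2}{1+s}\le z\Big\}.$$

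This function is convex and nonincreasing.

The function $s_b$ minimizes $(b+t^{2\alpha})s-s/(1+s)$ pointwise over $s\ge0$. Hence its dilation to unit integral attains $\Upsilon(z)$ at $z=J_2(b)/(J_1(b)+J_2(b))$. These values of $z$ cover $(0,1)$, because $\int s_b\to\infty$ as $b\to0$ (here $\alpha\ge1$ is used) and $\sup s_b\to0$ as $b\to1$.

By dilation, $V_i\ge S_i^{2\alpha+1}\Upsilon(1/S_i)$. Thus

$$\mathcal C\ge\pi^{2\alpha}S_1S_2[h(S_1)+h(S_2)],\qquad h(S):=S^{2\alpha-1}\cdot S\Upsilon(1/S).$$

Both factors of $h$ are nonnegative, nondecreasing and convex, so $h$ has these properties too. Therefore $h(S_1)+h(S_2)\ge2h(\sqrt{S_1S_2})$.

It follows that the ratio is at most its value at $f_1=f_2=s_b$ for some $b$. Substituting this pair in (26) and using $P(\alpha)=J_1(0)[\pi^{2\alpha}J_3(0)]^{-1/(2\alpha+1)}$ shows that the supremum over $b$ is $K$.

Now suppose that $g$ is not supercritical and that $U_1U_2>0$. Replace $g_1(t)$ by $kg_1(kt)$, where $k>k_0:=(\int g_1^2\int g_2^2)^{-1}\ge1$. This preserves $U_1$, does not increase $\mathcal C$, and makes the profile supercritical. As $k\downarrow k_0$ we have $q_1q_2\to0$, since otherwise (20) would have a positive solution at $k_0$. The inequality follows in the limit. If $U_1U_2=0$, it is trivial.

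For sharpness, approximate $s_b$ uniformly by a step function $s$ that is positive on its support. Take $g_1=g_2=s/\nu^{1/2}$ with $\nu:=\int s^2/(1+s)$. Then $q_i=\nu^{1/2}$, and (26) applies. A dilation of $s$ brings the cost arbitrarily close to $Q$ from below.

Finally, put $S_b:=\int s_b$ and let $b\to0$. We have $J_3(b)\le J_3(0)$ and

$$0\le J_1(0)-J_1(b)\le\int_0^1b\,(b+t^{2\alpha})^{-1/2}dt\le b(1+S_b).$$

Dominated convergence gives $b^{1/2}S_b\to0$, so this difference is $o(1/S_b)$. On the other hand, $\xi_b\sim J_1(0)/S_b$. The expression under the supremum in (10) is therefore at least

$$1+\Big(\frac12-\frac1{2\alpha+1}+o(1)\Big)\xi_b,$$

which exceeds one for small $b$. Lemma 7 is proved.

*Proof of Theorem 4* Lemmas 6 and 7 give the lower bound. For the upper bound, take any sequence in $\mathcal P(\alpha,Q)$. If $\sigma\to\infty$, Lemma 5(b) and (17) bound the MISE by $R_n^\circ(1+o(1))$.

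Suppose that $\sigma$ has a finite limit. Fix $\ell$ and $\delta$ with $\ell/\delta$ an integer. Form consecutive groups of blocks with right endpoints $(k\delta+o(1))N$, $k\le\ell/\delta$. Along a subsequence their energies converge. Discard the groups of vanishing energy, and place the step of the $k$th group on $((k-1)\delta,k\delta]$.

By (16), the resulting profile satisfies

$$\sigma^2-U_1U_2\le Q(\pi\ell)^{-2\alpha},\qquad\mathcal C(g)\le Q+C_\ell\,\delta\sigma^2,$$

where $C_\ell$ does not depend on $\delta$. Lemmas 5(a) and 7 yield

$$\limsup\,(n/N)R(\tilde\psi,\psi)\le Q(\pi\ell)^{-2\alpha}+K(Q+C_\ell\,\delta\sigma^2)^{1/(2\alpha+1)}.$$

Let $\delta\to0$ and then $\ell\to\infty$. Theorem 4 is proved.
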